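# Nondegeneracy of Regularized Output Least Squares Optimal Estimators

Claude

*Autonomous unpublished manuscript*

We ask whether the positive lower bound imposed on a diffusion coefficient in $W^{2,2}$-regularized output least squares estimation becomes inactive when it is small. For a smooth planar domain, a source bounded below by a positive constant, and a fit of gradients, it does whenever the data belong to $W_0^{1,4}$. All optimal estimators then have a positive lower bound independent of the constraint, with no smallness assumption. Examples show that the exponent 4 cannot be lowered and that the source cannot be allowed to vanish even at one point. For the $L^2$ fit the conclusion can fail on an annulus or a spherical shell, even with a constant source and exact data from a smooth positive coefficient.

## 1. INTRODUCTION AND PRELIMINARIES

This paper concerns the ellipticity constraint in coefficient estimation. Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $f\in W^{-1,2}$. For a positive coefficient $a$, let $u(a)\in W_0^{1,2}$ solve

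$$-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega. \tag{1.1}$$

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the norms of $L^2$ and $W^{2,2}$, and set

$$N(a)=\|D^2a\|^2+\|\nabla a\|^2+\omega\|a\|^2,\qquad \omega\in\{0,1\}.$$

The associated bilinear form is $N(\cdot,\cdot)$. Given data $z$ and $\beta>0$, one minimizes

$$J_0(a)=\|u(a)-z\|^2+\beta N(a)\qquad\text{or}\qquad J_1(a)=\|\nabla(u(a)-z)\|^2+\beta N(a)$$

over

$$Q_{ad}=\{a\in W^{2,2}:\mu_0\le a\le\mu_1\},\qquad \mu_0>0.$$

The value $\mu_1=\infty$ is allowed when $\omega=1$. The minimizers, or optimal estimators, form a nonempty set $Q(z)$. Those with $\mu_0<a<\mu_1$ on $\bar\Omega$ form the subset $\tilde Q(z)$.

Several of the continuity, finiteness, and uniqueness results of White and Zhou [14] assume either $Q(z)=\tilde Q(z)$ or the physical nondegeneracy condition

(PND) $\quad\tilde Q(z)\ne\varnothing$.

In [14, Remark 3.7] they argue heuristically that, for a nondegenerate medium, the lower constraint should become inactive once $\mu_0$ is small enough. Our purpose is to examine whether this is true. The difficulty is that every standard estimate for (1.1) deteriorates as $\mu_0\to0$.

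A positive lower bound is prescribed in the stability and error analyses of [1–3, 11]. For fixed $\mu_0$, convergence of regularized solutions [4] makes the constraints inactive when $\beta$ and the noise are small and the limiting coefficient satisfies them strictly. This gives no information for general $z$ and $\beta$. Another line of work admits vanishing coefficients and constructs degenerate or relaxed solutions [5, 9, 12]. The closest positivity result we know is that of Healey and Krömer [10] in second-gradient elasticity, where finite energy keeps the Jacobian away from zero. No such argument is available here, since a coefficient behaving like $|x|^\gamma$, $1<\gamma<2$, can have finite cost in the plane. We know of no earlier lower bound for optimal estimators that is independent of $\mu_0$ and valid for arbitrary $\beta$ and unattainable data.

In Section 2 we derive a regularity estimate from minimality. In Section 3 we prove the main result, Theorem 3.5: if $n=2$, $f\ge f_0>0$, and $z\in W_0^{1,4}$, then all minimizers of $J_1$ are bounded below independently of $\mu_0$. This covers the data space $W_0^{1,2}\cap W^{2,2}$ used for $J_1$ in [14]. In Section 4 we show that the theorem fails for data in $W_0^{1,q}$, $q<4$, and for sources that are merely nonnegative. In Section 5 we show that it fails for $J_0$. We do not settle the case of $J_1$ with $n=3$.

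The counterexamples are stated in the following terms. Let $Q_+=\{a\in W^{2,2}:\min_{\bar\Omega}a>0,\ a\le\mu_1\}$.

DEFINITION 1.1. The estimation problem is *degenerate* if its functional does not attain its infimum on $Q_+$.

PROPOSITION 1.2. *For a degenerate problem there are arbitrarily small $\mu_0$ for which every optimal estimator takes the value $\mu_0$. In particular, (PND) fails for these $\mu_0$.*

*Proof.* The minimum value $V(\mu_0)$ is nondecreasing. It is left continuous by weak compactness in $W^{2,2}$ and lower semicontinuity. If the assertion were false, $V$ would be constant on an interval to the right of every small $\mu_0$. It would then be constant near $0$, and the infimum on $Q_+$ would be attained. ∎

We use three standard facts. Here $n=2$, $x\in\bar\Omega$, $\Omega_r(x)=\Omega\cap B_r(x)$, and the constants in (R1) and (R2) depend only on $\Omega$.

(R1) If $r\le1$ and $v\in W_0^{1,2}(\Omega)$ is harmonic in $\Omega_r(x)$, then $|\nabla v(x)|^2\le Cr^{-2}\int_{\Omega_r(x)}|\nabla v|^2$.

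(R2) Let $H_r(x)$ consist of the functions in $W^{2,2}(\Omega)$ that vanish outside $B_r(x)$. There is $r_1>0$ such that for $r\le r_1$ and $h\in H_r(x)$,

$$\|h\|_{L^\infty}+\|\nabla h\|\le Cr\|D^2h\|.$$

If $b\in W^{2,2}$ and $\int D^2b:D^2h=0$ for all $h\in H_r(x)$, then

$$\int_{\Omega_{r'}(x)}|D^2b|^2\le C(r'/r)^2\int_{\Omega_r(x)}|D^2b|^2,\qquad r'\le r.$$

This is local regularity for the biharmonic equation with natural boundary conditions [13, Chap. 4], applied after subtracting an affine function and rescaling.

(R3) Let $\phi\ge0$ be nondecreasing and $0<\gamma<\alpha$. If $\phi(\varepsilon r)\le C\varepsilon^\alpha\phi(r)+Br^\gamma$ for $\varepsilon\le1/4$ and $r\le r_0$, then $\phi(r)\le C'(\phi(r_0)+B)r^\gamma$ for $r\le r_0$, where $C'=C'(C,\alpha,\gamma,r_0)$. See [6, Chap. III].

## 2. COMPARISON ESTIMATES FOR OPTIMAL ESTIMATORS

In this section and the next, $n=2$, $\mu_0\le\min\{1,\mu_1/4\}$, $a$ minimizes $J_1$ on $Q_{ad}$, and $u=u(a)$. Constants $C,c>0$ may depend on $\Omega$, $f$, $\beta$, $\mu_1$, and a bound for $\|\nabla z\|$, but not on $\mu_0$ or $a$. Comparison with the constant coefficient $\min\{1,\mu_1\}$ gives

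$$\|a\|_2+\|\nabla u\|\le C. \tag{2.1}$$

Our competitors are obtained by first raising $a$ everywhere. If $0<s\le1$, $b\in W^{2,2}$, and $s/2\le b-a\le3s/2$, then

$$J_1(a)\le J_1(b)+Cs. \tag{2.2}$$

Indeed, we may suppose $J_1(b)\le J_1(a)$. With $\lambda=(1+2s/\mu_1)^{-1}$ we have $\lambda b\in Q_{ad}$, $u(\lambda b)=u(b)/\lambda$, and $N(\lambda b)\le N(b)$. Hence $J_1(a)\le J_1(\lambda b)\le J_1(b)+Cs$.

The part of the data located where $a$ is small is measured by

$$E(s)=\min\{s,1\}+\int_\Omega\frac{s}{a+s}|\nabla z|^2,\qquad k=\sup_{s>0}s^{-2/3}E(s).$$

We have $1\le k<\infty$, but no uniform bound on $k$ is known yet. The first lemma uses the resolvent representation familiar from the theory of composites [8].

LEMMA 2.1. *For all $s>0$ and $\varphi\in W_0^{1,2}$,*

$$\Big(\int\nabla u\cdot\nabla\varphi\Big)^2\le CE(s)\int(1+a/s)|\nabla\varphi|^2. \tag{2.3}$$

*Proof.* By (2.1) we may assume $s\le1$. Give $W_0^{1,2}$ the inner product $(\varphi,\psi)=\int\nabla\varphi\cdot\nabla\psi$. Define $T$ by $(T\varphi,\psi)=\int a\nabla\varphi\cdot\nabla\psi$, and set

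$$S=s(T+s)^{-1},\qquad K(\psi)=(S\psi,\psi).$$

Then $0\le S\le I$ and $(S^{-1}\varphi,\varphi)=\int(1+a/s)|\nabla\varphi|^2$. The Cauchy–Schwarz inequality gives

$$(\psi,\varphi)^2\le K(\psi)\int(1+a/s)|\nabla\varphi|^2,\qquad K(\psi)\le\int\frac s{a+s}|\nabla\psi|^2. \tag{2.4}$$

For the second estimate, apply that inequality to $\int\nabla\psi\cdot\nabla(S\psi)$ with the weight $1+a/s$. In particular, $K(z)\le E(s)$.

Write $F(b)=\|\nabla(u(b)-z)\|^2$. Since $u(a+s)=u-Su$,

$$F(a+s)-F(a)=(Su,Su)-2(Su,u-z)\le-\tfrac12K(u)+2K(z). \tag{2.5}$$

Also $N(a+s)-N(a)\le Cs$. Thus (2.2) yields $K(u)\le CE(s)$, and (2.3) follows from (2.4). ∎

For $x\in\bar\Omega$ and $r\le r_1$, let $h\in H_r(x)$ be the projection of $a$ with respect to the form $\int D^2\varphi:D^2\psi$. Omitting $x$ from the notation, we have from (R2)

$$\int_{\Omega_{r'}}|D^2a|^2\le C(r'/r)^2\int_{\Omega_r}|D^2a|^2+C\|D^2h\|^2,\qquad \|D^2h\|^2\le\int_{\Omega_r}|D^2a|^2. \tag{2.6}$$

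LEMMA 2.2. *If $s>0$ and $2\|h\|_{L^\infty}\le s\le1$, then*

$$\|D^2h\|^2\le C\Big(r+E(s)+\int_{\Omega_r}\frac s{a+s}|\nabla u|^2\Big). \tag{2.7}$$

*Proof.* Let $I$ denote the last integral. Put $b=a+s-h$, $u_s=u(a+s)$, and $v=u(b)-u_s$. Then

$$\int b|\nabla v|^2=\int h\nabla u_s\cdot\nabla v,\qquad b\ge(a+s)/2.$$

Since $\|\nabla(u-u_s)\|^2\le K(u)$, it follows that

$$\int(1+a/s)|\nabla v|^2\le\int_{\Omega_r}\frac s{a+s}|\nabla u_s|^2\le2I+2K(u).$$

Moreover, $K(u_s-z)\le2K(u)+2K(z)\le CE(s)$. Hence (2.4) gives

$$F(b)-F(a+s)=(v,v)+2(v,u_s-z)\le C(I+E(s)).$$

By (2.5), $F(a+s)-F(a)\le2E(s)$. By orthogonality, (R2), and (2.1),

$$N(b)\le N(a)-\|D^2h\|^2+C(r+s).$$

Now apply (2.2). ∎

We have $2\|h\|_{L^\infty}\le Cr$, and we decrease $r_1$ so that $Cr_1\le1$. For $s=Cr$ the right side of (2.7) is at most $C'r/\mu_0$. Therefore, by (2.6) and (R3),

$$A=C_0\Big(1+\sup_{x\in\bar\Omega,\ r\le r_1}r^{-1}\int_{\Omega_r(x)}|D^2a|^2\Big)^{1/2}$$

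is finite. Using Morrey's theorem [6, Chap. III], we fix $C_0\ge1$ so large that

$$\|a\|_{C^{1,1/2}(\mathbb R^2)}\le A,\qquad 2\|h\|_{L^\infty}\le Ar^{3/2}. \tag{2.8}$$

Here $a$ has been extended to $\mathbb R^2$; the extension need not be positive. To each level $s$ we associate the length

$$\rho(s)=(s/A)^{2/3}.$$

LEMMA 2.3. *Fix $x\in\bar\Omega$ and let $D_s=\Omega_{\rho(s)}(x)\cap\{a<s\}$. Then*

$$\phi(s):=\int_{D_s}|\nabla u|^2\le Cks^{2/3}\qquad\text{for all }s>0.$$

*Proof.* By (2.1) we may assume $s\le1$. Let $w$ be the projection of $u$ onto $W_0^{1,2}(D_s)$. By (2.3), $\|\nabla w\|^2\le CE(s)$. The function $v=u-w$ is harmonic in $D_s$, and $\int_{D_s}|\nabla v|^2\le\phi(s)$.

Set $\rho=\rho(s)$ and

$$G=s/\rho,\qquad \ell=|\nabla a(x)|+G,\qquad \delta=s/(2\ell)\le\rho/2.$$

On $B_\rho(x)$ we have $|\nabla a-\nabla a(x)|\le G$. Hence $\Omega_\delta(y)\subset D_s$ whenever $y\in D_{\varepsilon s}$ and $\varepsilon\le1/4$. By (R1) and Fubini's theorem,

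$$\int_{D_{\varepsilon s}}|\nabla v|^2\le C\delta^{-2}\sup_{y}|D_{\varepsilon s}\cap B_\delta(y)|\;\phi(s).$$

We claim that the supremum is at most $C\varepsilon\delta^2$. If $|\nabla a(x)|\le2G$, then $\delta\ge\rho/6$, and $|D_{\varepsilon s}|\le\pi\varepsilon^{4/3}\rho^2$ suffices. Otherwise the derivative of $a$ in the direction of $\nabla a(x)$ is at least $\ell/3$ throughout $B_\rho(x)$. Each line in that direction then meets $D_{\varepsilon s}$ in a set of length at most $3\varepsilon s/\ell=6\varepsilon\delta$. This proves the claim.

Consequently $\phi(\varepsilon s)\le C\varepsilon\phi(s)+Cks^{2/3}$, and (R3) applies. ∎

PROPOSITION 2.4. *We have $A^{4/3}\le Ck$.*

*Proof.* Given $r\le r_1$, put $s=Ar^{3/2}$, so that $\rho(s)=r$. By Lemma 2.3,

$$\int_{\Omega_r}\frac s{a+s}|\nabla u|^2\le\sum_{j\ge0}2^{1-j}\phi(2^js)\le Cks^{2/3}.$$

If $s\le1$, then (2.7) and (2.8) give $\|D^2h\|^2\le CkA^{2/3}r$. If $s>1$, the same estimate follows from (2.1). Now (2.6) and (R3) imply $A^2\le CkA^{2/3}$. ∎

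## 3. A LOWER BOUND INDEPENDENT OF THE CONSTRAINT

We keep the setting of Section 2 and add the condition

(P) $\quad f\ge f_0$ in the sense of distributions, for a constant $f_0>0$.

Our aim is to bound $m(s)=|\{x\in\Omega:a(x)<s\}|$ in terms of $k$, and then to bound $k$. Let $u_0$ solve (1.1) with source $f_0$. It is continuous on $\bar\Omega$, and $u\ge u_0\ge0$.

Put $t(s)=\rho(s)^2/s=A^{-4/3}s^{1/3}$. For $s\le s_0$, with $s_0=s_0(\Omega)$ small, we write $\rho=\rho(s)$ and $t=t(s)$ and rescale:

$$\hat\Omega=\rho^{-1}\Omega,\qquad\hat a(x)=a(\rho x)/s,\qquad\hat u(x)=u(\rho x)/t,\qquad\hat u_0(x)=u_0(\rho x)/t.$$

Then

$$-\nabla\cdot(\hat a\nabla\hat u)\ge f_0=-\nabla\cdot(\hat a\nabla\hat u_0),\qquad[\nabla\hat a]_{C^{1/2}}\le1,\qquad|\nabla\hat a|\le\rho^{-1/2}.$$

Let $d$ be the distance to $\hat\Gamma=\partial\hat\Omega$, and let $\nu=\nu(\xi)$ be the inner normal at $\xi\in\hat\Gamma$. We choose $s_0$ so that the coordinates $\xi+y\nu$, $0\le y\le2$, are one-to-one with Jacobian in $[1/2,2]$. Finally, set

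$$\ell=\ell(\xi)=1+|\nabla\hat a(\xi)|\le2\rho^{-1/2}.$$

The next lemma rests on the argument behind Glaeser's inequality [7].

LEMMA 3.1. *Let $\lambda\ge1$. The following hold with constants that depend also on $\lambda$.*

(i) *If $\hat a(x)<\lambda$ and $d(x)\ge1$, then $\hat a+|\nabla\hat a|\le C$ on $B_1(x)$ and $\hat u_0\ge c$ on $B_{1/2}(x)$.*

(ii) *If $\xi\in\hat\Gamma$ and $\hat a(\xi)\le\lambda$, then $|\nabla\hat a(\xi)-\ell\nu|\le C$. At arclength $\tau$ from $\xi$ along $\hat\Gamma$ we have $\hat a\le C(1+|\tau|^{3/2})$. For $0\le y\le1$,*

$$|\nabla\hat a(\xi+y\nu)|\le\ell,\qquad \ell y-C\le\hat a(\xi+y\nu)\le\lambda+\ell y.$$

(iii) *If $\hat a(\xi+y\nu)<\lambda$ for some $y\in[0,1]$, then $\hat a(\xi)\le C$ and $y\le C/\ell$.*

*Proof.* If $g\ge0$ on $[0,1]$, then

$$g'(0)\ge-g(0)-[g']_{C^{1/2}}. \tag{3.1}$$

Applied along all radii of $B_1(x)$, this proves the first part of (i). The second part follows by comparing $\hat u_0$ with $c(1-|\cdot-x|^2)$.

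The restriction of $\hat a$ to $\hat\Gamma$, as a function of arclength, has a derivative with $C^{1/2}$ seminorm at most $C$, by (2.8). Thus (3.1) bounds the tangential derivative at $\xi$ on both sides and the normal derivative from below. This gives (ii).

For (iii), apply (3.1) in the direction $\nu$ at $\xi+y\nu$. It shows that $\partial_\nu\hat a\ge-C$ on the unit normal segment from $\xi$, so $\hat a(\xi)\le C$. The bound on $y$ then follows from (ii). ∎

At the boundary $\hat a$ may rise steeply, and the set where it is small may be very thin. The following barrier shows that the state rises across that set all the same.

LEMMA 3.2. *If $\xi\in\hat\Gamma$ and $\hat a(\xi)\le\lambda$, then $\hat u_0(\xi+\nu/\ell)\ge c(\lambda)>0$.*

*Proof.* Let $M$ be a large constant, fixed below. If $\ell\le M$, then $\hat a$ and $\nabla\hat a$ are bounded on $B_1(\xi+\nu)\subset\hat\Omega$. Comparison with $c(1-|x-\xi-\nu|^2)$ gives the result.

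Suppose $\ell>M$ and take $\xi=0$. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and

$$Y=M+\ell d,\qquad v=Y^{1/3}-M^{1/3}\langle x\rangle^{1/2},\qquad O=\{x\in\hat\Omega:v>0\}.$$

Since $v\le0$ on $\hat\Gamma$, we have $v=0$ on $\partial O$. In $O$,

$$M\langle x\rangle^{3/2}<Y\le2\ell\langle x\rangle,\qquad\text{so}\qquad\langle x\rangle^{1/2}\le2\ell/M,\qquad\rho\langle x\rangle\le16/M^2. \tag{3.2}$$

Let $x\in O$. The segment joining $x$ to its nearest boundary point lies in $\bar B_{2|x|}(0)$. For large $M$, by (3.2) and Lemma 3.1(ii), $d$ is smooth along this segment and

$$|\nabla d-\nu|\le C/M^2,\qquad|\Delta d|\le C\rho,\qquad|\nabla\hat a-\ell\nu|\le C\ell/M$$

there, with $C$ independent of $M$. Integrating along the segment, we obtain

$$\hat a(x)\le C\langle x\rangle^{3/2}+(1+C/M)\ell d\le(1+C/M)Y.$$

In particular, $\hat a|\Delta d|\le C\ell/M^2$. We can therefore fix $M$ so that in $O$

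$$\nabla\cdot(\hat a\nabla Y^{1/3})=\frac\ell3Y^{-2/3}\Big(\nabla\hat a\cdot\nabla d+\hat a\Delta d-\frac{2\ell\hat a}{3Y}\Big)\ge\frac1{10}\ell^2Y^{-2/3}.$$

On the other hand, (3.2) gives

$$|\nabla\cdot(\hat a\nabla\langle x\rangle^{1/2})|\le C\ell\langle x\rangle^{-1/2}\le C(\ell^2Y^{-2/3})^{3/4}.$$

By Young's inequality, $-\nabla\cdot(\hat a\nabla v)\le C$ in $O$. Hence $\hat u_0\ge cv$ in $O$. Finally,

$$v(\nu/\ell)\ge(M+1)^{1/3}-M^{1/3}(1+M^{-2})^{1/4}>0.\qquad∎$$

For all $s>0$ define

$$W(s)=\int_{\{a<s\}}\Big(\rho(s)^{-2}+\big|\nabla\min\{1,u/t(s)\}\big|^2\Big)dx,\qquad W^*=\sup_{s>0}W(s).$$

We have $W(s)=0$ for $s\le\min a$, and $W(s)\le CA^{8/3}(s^{-4/3}+s^{-2/3})$ for all $s$. Thus $W^*<\infty$.

PROPOSITION 3.3. *If $\min a<s\le s_0$, then*

$$(1+W(s))^2\le CA^{8/3}s^{-2/3}E(s)\,W^*. \tag{3.3}$$

*Consequently $W^*\le CA^{8/3}k$, and $m(s)\le Ck^2s^{4/3}$ for all $s>0$.*

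*Proof.* We work in the rescaled variables and put $\eta=\min\{1,\hat u\}$. Then $W(s)=\int_{\{\hat a<1\}}(1+|\nabla\eta|^2)$. Since $\rho$ and $t$ are increasing powers of $s$, for each fixed $\lambda\ge1$

$$\int_{\{\hat a<\lambda\}}(1+|\nabla\eta|^2)\le C(\lambda)W(\lambda s)\le C(\lambda)W^*. \tag{3.4}$$

*Step 1.* There is a constant $C_1\ge1$ such that

$$1+W(s)\le CP,\qquad P=\int_{\{\hat a<C_1\}}(\eta+|\nabla\eta|^2). \tag{3.5}$$

By Lemma 3.1(i), $\eta\ge c$ on $\{\hat a<1,\ d\ge1\}$. If this set is nonempty, then $\eta\ge c$ and $\hat a<C_1$ on a disc of radius $1/2$, so $P\ge c$.

Every remaining point of $\{\hat a<1\}$ lies on the unit normal segment from some $\xi$ with $\hat a(\xi)\le C$. For almost every $\xi$ with $\hat a(\xi)\le C$, Lemma 3.2 gives

$$\int_0^{1/\ell}|\partial_y\eta(\xi+y\nu)|^2dy\ge c\ell\ge c,$$

and $\hat a<C_1$ on this part of the segment. Integration in $\xi$ yields $|\{\hat a<1,\ d<1\}|\le CP$. If this set is nonempty, Lemma 3.1(ii) provides a boundary arc of length one on which $\hat a\le C$, and again $P\ge c$. Since $\{\hat a<1\}\neq\varnothing$, (3.5) follows.

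*Step 2.* Put

$$\zeta=(2C_1-\hat a)_+,\qquad B=\tfrac12(4C_1^2-\hat a^2)_+.$$

Then $\hat a\nabla(\eta\zeta)=\nabla(\eta B)-\frac12\zeta^2\nabla\eta$. Testing the state equation with $\eta\zeta\ge0$ gives

$$f_0\int\eta\zeta+\frac12\int\zeta^2|\nabla\eta|^2\le\int\nabla\hat u\cdot\nabla(\eta B).$$

Dirichlet integrals in the plane are invariant under dilation. Hence Lemma 2.1 gives

$$P^2\le Ct^{-2}E(s)\int_{\{\hat a<2C_1\}}\big(|\nabla\eta|^2+\eta^2|\nabla\hat a|^2\big). \tag{3.6}$$

*Step 3.* The integral in (3.6) is at most $CW^*$. By (3.4), only its second term needs attention. On the part of $\{\hat a<2C_1\}$ where $d\ge1$, the gradient of $\hat a$ is bounded by Lemma 3.1(i).

On a unit normal segment meeting $\{\hat a<2C_1\}$, let $y_*$ be the supremum of the $y$ at which it does so. By Lemma 3.1, $y_*\le C/\ell$, and on $[0,y_*]$ we have $|\nabla\hat a|\le\ell$ and $\hat a<C$. Since $\eta=0$ at $y=0$,

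$$\int_0^{y_*}\eta^2|\nabla\hat a|^2dy\le\ell^2y_*^2\int_0^{y_*}|\partial_y\eta|^2dy\le C\int_0^{y_*}|\partial_y\eta|^2dy.$$

Integrate in $\xi$ and apply (3.4). As $t^{-2}=A^{8/3}s^{-2/3}$, we obtain (3.3).

Since $W(s)\le CA^{8/3}$ for $s\ge s_0$, taking the supremum in (3.3) gives $W^*\le CA^{8/3}k$. By Proposition 2.4,

$$m(s)\le\rho(s)^2W^*\le CA^{4/3}ks^{4/3}\le Ck^2s^{4/3}.\qquad∎$$

We also need a weaker estimate that does not involve $k$.

LEMMA 3.4. *We have $m(s)\le Cs^{2/5}$ for all $s>0$.*

*Proof.* We may assume $s\le1$. Let $\chi=\min\{1,\operatorname{dist}(\cdot,\Gamma)/\delta\}$ with $0<\delta\le1$, so that $\|\nabla\chi\|\le C\delta^{-1/2}$. By (2.1),

$$\int_{\{a<2s\}}\chi|\nabla a|^2=\int(2s-a)_+\nabla\cdot(\chi\nabla a)\le Cs\delta^{-1/2}.$$

Testing (1.1) with $\chi(2-a/s)_+$ now gives

$$m(s)\le C(\delta+s\delta^{-1/2}+s^{1/2}\delta^{-1/4}).$$

Choose $\delta=s^{2/5}$. ∎

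THEOREM 3.5. *Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary. Let (P) hold, let $\beta>0$, and let $\mathcal Z$ be a compact subset of $W_0^{1,4}$. There are constants $c_*,C_*>0$, depending only on $\Omega,f,\beta,\mu_1$, and $\mathcal Z$, with the following property. For every $z\in\mathcal Z$ and every $\mu_0\le\min\{1,\mu_1/4\}$, every minimizer $a$ of $J_1$ on $Q_{ad}$ satisfies*

$$a\ge c_*\ \text{ on }\bar\Omega,\qquad\|a\|_{C^{1,1/2}(\bar\Omega)}\le C_*.$$

*Proof.* Define

$$\theta(\tau)=\sup\{\|\nabla z\|_{L^4(D)}^2:z\in\mathcal Z,\ |D|\le\tau\}.$$

This function is bounded and tends to $0$ with $\tau$. By Hölder's inequality, Proposition 3.3, and Lemma 3.4,

$$\int_{\{a<s\}}|\nabla z|^2\le\theta(m(s))\,m(s)^{1/2}\le Ck\,s^{2/3}\,\theta(Cs^{2/5}).$$

Summing over the levels $2^js$ and using $k\ge1$, we find

$$s^{-2/3}E(s)\le k\,\varepsilon(s),\qquad\varepsilon(s)=s^{1/3}+C\sum_{j\ge0}2^{-j/3}\theta\big(C(2^js)^{2/5}\big). \tag{3.7}$$

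The function $\varepsilon$ is independent of $a$, $z$, and $\mu_0$, and $\varepsilon(s)\to0$ as $s\to0$.

Choose $s_1$ so that $\varepsilon\le1/2$ on $(0,s_1]$. Since $k$ is finite and $E\le C$, (3.7) implies

$$k=\sup_{s\ge s_1}s^{-2/3}E(s)\le Cs_1^{-2/3}.$$

By Propositions 2.4 and 3.3, $A$ and $W^*$ are then uniformly bounded as well. Now (3.3) and (3.7) show that

$$1\le C'\varepsilon(s)\qquad\text{whenever }\min a<s\le s_0,$$

with a uniform constant $C'$. Hence $\min a$ is bounded away from zero. ∎

COROLLARY 3.6. *Under the assumptions of Theorem 3.5, the problem for $J_1$ is not degenerate. For $\mu_0<\min\{c_*,1,\mu_1/4\}$, the set $Q(z)$ is the set of minimizers on $Q_+$. Suppose in addition that $\omega=1$, or that $\langle f,z\rangle>0$ for all $z\in\mathcal Z$. Then for each sufficiently large $\mu_1$ and all sufficiently small $\mu_0$,*

$$Q(z)=\tilde Q(z)\qquad\text{for all }z\in\mathcal Z.$$

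*Proof.* The first two assertions follow from the theorem. For the last, it suffices to bound $\max a$ independently of large $\mu_1$ and small $\mu_0$. If $\omega=1$, this follows from $J_1(a)\le J_1(1)$.

If $\omega=0$, we compare with the best constant coefficient, as in [14, Section 3]. For $\psi=u(1)$ and $\alpha=\|\nabla\psi\|^2/\langle f,z\rangle$,

$$J_1(a)\le J_1(\alpha)=\|\nabla z\|^2-\langle f,z\rangle^2/\|\nabla\psi\|^2.$$

Thus $\|\nabla u\|\ge c$, and $\min a\le\|\nabla\psi\|/\|\nabla u\|\le C$. The oscillation of $a$ is at most $CN(a)^{1/2}\le C$. ∎

*Remark* 3.7. Closed balls of $W_0^{1,2}\cap W^{2,2}$ are compact in $W_0^{1,4}$. Corollary 3.6 therefore verifies, under its hypotheses, the uniform nondegeneracy condition (UPND) of [14] for the gradient fit. The inequality $\langle f,z\rangle>0$ is condition (E)′ of that paper.

## 4. DEGENERATION FOR ROUGH DATA AND VANISHING SOURCES

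In this section we show that the assumptions on $z$ and $f$ in Theorem 3.5 cannot be relaxed in the ways described in the introduction. We prescribe a coefficient with a zero and choose the data so that it is optimal. Nonlinear remainders are absorbed as in the source condition argument of [4].

The notation of Sections 2 and 3 is no longer in force. We put $r=|x|$ and $L=\Delta^2-\Delta+\omega$. Primes denote radial derivatives of radial functions, and constants are independent of $\beta$.

THEOREM 4.1. *Let $\Omega$ be the unit disc, and fix $\omega$ and $\mu_1$. In each of the following cases, for every sufficiently small $\beta$ there are data $z$ of the stated kind for which the problem for $J_1$ is degenerate.*

(a) *$f=1$ and $z\in W_0^{1,q}$, where $q\in[2,4)$ is prescribed.*

(b) *$f=|x|^2$ and $z\in C^\infty(\bar\Omega)\cap W_0^{1,2}$.*

(c) *$f$ is a suitable smooth nonnegative function vanishing near the origin, and $z=u(\bar a)$ for a smooth $\bar a\in Q_+$.*

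*As $\mu_0\to0$, the optimal estimators converge in $W^{2,2}$ to a function vanishing at the origin.*

*Proof.* Choose a radial function $b<\mu_1$ that is smooth and positive for $r>0$ and constant near $r=1$. Near the origin it is specified as follows.

In case (a), $b=r^\gamma$, where $3/2<\gamma<2$ and $q(\gamma-1)<2$. In cases (b) and (c), $b$ is the power series solution of $Lb=0$ with $b=r^2+O(r^4)$ on a small disc $B_{2\epsilon}$. In case (c) we take $f$ radial, zero on $\bar B_\epsilon$, and positive elsewhere.

Set $g=Lb$ for $r>0$, and define

$$\sigma=\frac1r\int_0^r\tau f(\tau)\,d\tau,\qquad U'=-\frac\sigma b,\qquad w'=\frac{bg}{U'},\qquad z=U-\beta w,$$

with $U(1)=w(1)=0$. Quotients with numerator containing $g$ are taken to be zero where $g=0$.

In case (a), $U'=O(r^{1-\gamma})$ and $w'=O(r^{3\gamma-5})$, so $z\in W_0^{1,q}$. In the other cases $z$ is smooth. In case (c), for small $\beta$, we have $z=u(\bar a)$, where $\bar a=b/(1-\beta bg/U'^2)$ for $r\ge\epsilon$ and $\bar a$ is continued smoothly into $B_\epsilon$ with values in $(0,\mu_1)$.

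Since $u(b+\delta)'=-\sigma/(b+\delta)$, we have, as $\delta\downarrow0$,

$$J_1(b+\delta)\to\hat J:=\|\nabla(U-z)\|^2+\beta N(b)=O(\beta).$$

Let $a\in Q_+$ satisfy $J_1(a)\le\hat J+\beta$. Put

$$h=a-b,\qquad v=u(a)-U,\qquad e=\|\nabla v\|\le C\beta^{1/2},\qquad\alpha=h(0)=a(0)>0.$$

Expanding the squares gives

$$J_1(a)-\hat J=e^2+\beta N(h)+2\beta R,\qquad R=N(b,h)+\int w'v_r. \tag{4.1}$$

The flux through each circle is determined by $f$. Therefore, for radial weights $\psi$,

$$\int\psi\,(bv_r+hU'+hv_r)=0 \tag{4.2}$$

whenever the terms are integrable. Take $\psi=U'$ and write $h=\alpha+(h-\alpha)$. For small $\beta$ this gives $\alpha\le C(e+N(h)^{1/2})$, and hence

$$\|h\|_2\le C(e+N(h)^{1/2}). \tag{4.3}$$

We claim that

$$|R|\le C(e^2+e\|h\|_2). \tag{4.4}$$

In cases (b) and (c), $N(b,h)=\int gh$ and $g/U'$ is bounded. By (4.2), $R=-\int(g/U')hv_r$, which proves the claim.

In case (a), fix $\theta\in(4-2\gamma,1)$, so that $|h-\alpha|\le C\|h\|_2r^\theta$. Integration by parts gives

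$$N(b,h)=\int g(h-\alpha)+\omega\alpha\int b.$$

We have $e>0$, because $\nabla u(a)$ is bounded and $U'$ is not. Choose $\rho$ with $\|U'\|_{L^2(B_\rho)}=2e$. Then $\rho^{2-\gamma}$ is comparable to $e$. Using (4.2) with $\psi=U'$ on $B_\rho$ and $\psi=0$ elsewhere, we get

$$\alpha\le\rho^\gamma+C\|h\|_2\rho^\theta. \tag{4.5}$$

Using it with $\psi=g/U'$ outside $B_\rho$ and $\psi=0$ inside, we get

$$R=\omega\alpha\int b+\int_{B_\rho}\big(g(h-\alpha)+w'v_r\big)-\int_{\Omega\setminus B_\rho}\Big(\alpha g+\frac g{U'}hv_r\Big).$$

Since $|g|\le Cr^{\gamma-4}$ and $|g/U'|\le Cr^{2\gamma-5}$,

$$|R|\le C\big(\|h\|_2\rho^{\gamma-2+\theta}+e\rho^{3\gamma-4}+\alpha\rho^{\gamma-2}+e\|h\|_2\big).$$

Now (4.4) follows from (4.5) and the inequalities $\gamma>3/2$ and $\theta>4-2\gamma$.

For small $\beta$, (4.1), (4.3), and (4.4) yield

$$J_1(a)-\hat J\ge\tfrac12(e^2+\beta N(h))\ge c\beta\|a-b\|_2^2>0.$$

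Thus the infimum on $Q_+$ equals $\hat J$ and is not attained, and every minimizing sequence converges to $b$. ∎

## 5. DEGENERATION UNDER THE $L^2$ FIT

We now consider $J_0$ with $f=1$ on $\Omega=\{1<|x|<2\}\subset\mathbb R^n$, $n=2,3$. We shall find data for which the estimator seals off the inner boundary $\Gamma_0=\{r=1\}$, although the true medium is nondegenerate. Constants are again independent of $\beta$.

Put $d=r-1$ and $\sigma=(r^n-1)/(nr^{n-1})$. Let $H$ be the space of radial functions in $W^{2,2}$ that vanish on $\Gamma_0$. The form $N$ is coercive on $H$, and

$$\mathcal S=\{b\in H:\ b/d>0\text{ and }b<\mu_1\text{ on }[1,2]\}$$

is open in $H$. For $b\in\mathcal S$ and radial $\phi\in L^2$, define the radial function $R_b\phi$ by

$$r^{n-1}b\,(R_b\phi)'=-\int_1^r\tau^{n-1}\phi(\tau)\,d\tau,\qquad(R_b\phi)(2)=0.$$

For every $\varphi\in W^{1,2}$ vanishing on $r=2$ we have

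$$\int b\nabla(R_b\phi)\cdot\nabla\varphi=\int\phi\varphi. \tag{5.1}$$

By Hardy's inequality and the differential equation, $R_b\phi$ depends continuously on $(b,\phi)$ in the norm

$$|w|_*=\|w'\|+\|d\,w''\|.$$

The sealed state $U_b=R_b1$ satisfies $U_b'=-\sigma/b$ and depends smoothly on $b\in\mathcal S$. Moreover,

$$u(b+\delta)\to U_b\quad\text{in }L^2\text{ as }\delta\downarrow0. \tag{5.2}$$

Indeed, $u(b+\delta)=\int_r^2(\sigma-c_\delta\tau^{1-n})(b+\delta)^{-1}d\tau$, where $c_\delta>0$ is fixed by the condition on $\Gamma_0$. As $\int_1^2 b^{-1}=\infty$, we have $c_\delta\to0$. Also $0\le u(b+\delta)\le U_b$, so dominated convergence applies.

For radial $z$, set

$$\hat J(b)=\|U_b-z\|^2+\beta N(b),\qquad P=R_b(U_b-z),$$

$$\Lambda(h)=\beta N(b,h)-\int h\nabla U_b\cdot\nabla P.$$

By (5.1), $D\hat J(b)h=2\Lambda(h)$ for $h\in H$.

LEMMA 5.1. *There are a smooth $b_*\in\mathcal S$ and a radial $g\in C_c^\infty(\Omega)$ such that $N(b_*,h)=\int gh$ for all $h\in H$, and*

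$$N(b_*,1)-\int g>0,\qquad\int_1^2\frac{gb_*}\sigma\,dr<0. \tag{5.3}$$

*Proof.* Take a smooth $b_0\in\mathcal S$ that equals $d$ near $r=1$ and is constant near $r=2$. Then $N(b_0,h)=\int hLb_0$ for $h\in H$.

Let $g=\chi_\delta Lb_0-M\psi_\delta$. Here $\chi_\delta\in C_c^\infty(\Omega)$ is radial, $0\le\chi_\delta\le1$, and $\chi_\delta\to1$ pointwise. The function $\psi_\delta\ge0$ is smooth and radial, is supported in $\{\delta<d<2\delta\}$, and has integral one. Define $b_*$ by the Lax–Milgram theorem. It is smooth, since it solves a regular ordinary differential equation.

For fixed $M$, we have $g\to Lb_0$ in $H^*$ as $\delta\to0$. Hence $b_*\to b_0$ in $H$, and $b_*/\sigma\to b_0/\sigma$ uniformly. The two quantities in (5.3) tend to $c_1+M$ and $c_2-M/|\Gamma_0|$, with $c_1,c_2$ independent of $M$. Choose $M$ large and then $\delta$ small. ∎

Write $U_*=U_{b_*}$, and define

$$P_*'=g/U_*',\qquad P_*(2)=0,\qquad z_*=U_*+\beta\nabla\cdot(b_*\nabla P_*).$$

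For $(b,z)=(b_*,z_*)$ we have $P=\beta P_*$ and $\Lambda(h)=\beta(N(b_*,h)-\int gh)$. Thus $b_*$ is a critical point of $\hat J$. By (5.3), $P(1)<0$ and $\Lambda(1)>0$.

LEMMA 5.2. *For each sufficiently small $\beta$ there is a neighborhood $\mathcal U$ of $z_*$ among the radial functions in $L^2$ with the following property. For $z\in\mathcal U$, the functional $\hat J$ has a critical point $b\in\mathcal S$ with*

$$-P(1)\ge c\beta,\quad\Lambda(1)\ge c\beta,\quad|P-\beta P_*|_*\le\beta^2,\quad\hat J(b)\le C\beta,\quad|U_b|_*\le C. \tag{5.4}$$

*Proof.* Let $\dot U$ and $\ddot U$ be the first two derivatives of $U_b$ at $b_*$ in the direction $h\in H$. Then $b_*\ddot U'=-2h\dot U'$. By (5.1) and an integration by parts, for $z=z_*$ and small $\beta$,

$$D^2\hat J(b_*)(h,h)=2\|\dot U\|^2+2\beta N(h)+4\beta\int\dot U\,\nabla\cdot(h\nabla P_*)\ge\beta N(h).$$

The implicit function theorem gives a critical point depending continuously on $z$. The estimates follow by continuity. ∎

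Fix such $z$ and $b$, and write $U=U_b$. For an arbitrary $a\in Q_+$, not necessarily radial, put

$$h=a-b,\qquad v=u(a)-U,\qquad S=\int_{\Gamma_0}a>0,\qquad D=\int a|\nabla v|^2.$$

LEMMA 5.3. *For radial $w$ with $|w|_*<\infty$,*

$$\Big|\int h\nabla v\cdot\nabla w\Big|\le C|w|_*\big(\sqrt{SD}+\|h\|_2\|v\|\big).$$

*Proof.* Consider the ray through $\xi\in\Gamma_0$. Let $\alpha=a(\xi)=h(\xi)$, and let $M(\xi)$ be the supremum of $|h_r|$ on this ray. Then $\int_{\Gamma_0}M^2\le C\|h\|_2^2$.

Write $h=h_1+h_2$ with $h_1=(\alpha-Md)_+$. We have $0\le h_1\le\min\{\alpha,a\}$. Hence

$$\Big|\int_1^2h_1v_rw'r^{n-1}dr\Big|\le C\alpha^{1/2}\Big(\int_1^2av_r^2\,dr\Big)^{1/2}|w|_*.$$

Next, $|h_2|\le2Md$ and $|\partial_rh_2|\le2M$. Thus $r^{n-1}h_2w'$ vanishes at $r=1$, and its derivative has $L^2(1,2)$ norm at most $CM|w|_*$. Since $v=0$ at $r=2$, integration by parts gives

$$\Big|\int_1^2h_2v_rw'r^{n-1}dr\Big|\le CM|w|_*\|v\|_{L^2(1,2)}.$$

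Integrate both estimates in $\xi$ and use the Cauchy–Schwarz inequality. ∎

THEOREM 5.4. *Let $\Omega=\{1<|x|<2\}\subset\mathbb R^n$, $n=2$ or $3$, let $f=1$, and fix $\omega$ and $\mu_1$. For each sufficiently small $\beta$ there is a nonempty open set $\mathcal U$ of radial data in $L^2$ for which the problem for $J_0$ is degenerate. For $z\in\mathcal U$, the optimal estimators converge in $W^{2,2}$, as $\mu_0\to0$, to a function that vanishes on all of $\Gamma_0$. The set $\mathcal U$ contains exact data $u(\bar a)$ with $\bar a\in Q_+$ smooth.*

*Proof.* Take $\mathcal U$, $z$, and $b$ as in Lemma 5.2. By (5.2), $J_0(b+\delta)\to\hat J(b)$. Let $a\in Q_+$ satisfy $J_0(a)\le\hat J(b)+\beta$. Then $\|v\|\le C\beta^{1/2}$.

Let $\chi$ solve $\nabla\cdot(a\nabla\chi)=0$ with $\chi=1$ on $\Gamma_0$ and $\chi=0$ on $r=2$. The number $\Phi=\int\chi\ge0$ is the flux of $u(a)$ through $\Gamma_0$. Suppose that $\varphi\in W^{1,2}$ vanishes on $r=2$ and equals a constant $\varphi_0$ on $\Gamma_0$. Testing (1.1) with $\varphi-\varphi_0\chi$ and subtracting (5.1) gives

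$$\int(b\nabla v+h\nabla U+h\nabla v)\cdot\nabla\varphi=-\varphi_0\Phi. \tag{5.5}$$

Taking $\varphi=v$, we find $D=U(1)\Phi-\int h\nabla v\cdot\nabla U$. Hence Lemma 5.3 implies

$$D\le C(\Phi+S+\|h\|_2\|v\|). \tag{5.6}$$

Taking $\varphi=P$ and using (5.1), we obtain

$$J_0(a)-\hat J(b)=\|v\|^2+\beta N(h)-2P(1)\Phi+2\Lambda(h)-2\int h\nabla v\cdot\nabla P. \tag{5.7}$$

The functional $\Lambda$ is invariant under rotations and vanishes on $H$. Therefore $\Lambda(h)=\Lambda(1)S/|\Gamma_0|$.

In the last term of (5.7) write $P=\beta P_*+(P-\beta P_*)$. Since $\nabla P_*$ is smooth and compactly supported, the first part can be integrated by parts. The second is covered by Lemma 5.3, (5.4), and (5.6). This gives

$$\Big|\int h\nabla v\cdot\nabla P\Big|\le C\beta\|h\|_2\|v\|+C\beta^2(\Phi+S).$$

Finally, $\|h\|_2\le C(N(h)^{1/2}+S)$. For small $\beta$, (5.4) and (5.7) now yield

$$J_0(a)-\hat J(b)\ge\tfrac12\beta N(h)+c\beta S>0.$$

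So the infimum on $Q_+$ is $\hat J(b)$ and is not attained, and every minimizing sequence converges to $b$.

It remains to find exact data in $\mathcal U$. We have $z_*(2)=0$, and $z_*'=U_*'+O(\beta)$ is negative on $[1,2]$ for small $\beta$. Thus $z_*=U_{b^\sharp}$ with $b^\sharp=-\sigma/z_*'$, a smooth element of $\mathcal S$. By (5.2), $u(b^\sharp+\delta)\in\mathcal U$ for small $\delta>0$. Take $\bar a=b^\sharp+\delta$. ∎

*Remark* 5.5. Replacing $(a,z,\beta)$ by $(\lambda a,z/\lambda,\beta/\lambda^4)$ multiplies both functionals by $\lambda^{-2}$. When $\mu_1=\infty$, the examples of Theorems 4.1 and 5.4 therefore exist for every $\beta>0$. The data depend on $\beta$, so there is no conflict with convergence theorems for $\beta\to0$. By Proposition 1.2, Theorems 4.1(c) and 5.4 show that a nondegenerate medium and noise-free data do not ensure (PND) for all small $\mu_0$.
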